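# A Short Proof of the Efficiency Theorem for Local Effects of Continuous Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentially tilting a continuous instrument defines a local treatment effect that is identified without positivity. Rakshit, Levis and Keele (2024) found the efficient influence function of this effect and based their estimator on it. Existing derivations differentiate the nuisance functions or control a second-order remainder. We give a proof that does neither. If one nuisance function is taken from each of two distributions, the resulting function of the data is unbiased under both. The change in the target is therefore an exact integral against the change in the distribution, and the theorem follows by dominated convergence. The proof requires only the moment conditions implicit in the statement. In addition, we give direct proofs of identification and asymptotic normality, and we extend the argument to general submodels.

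## 1 Introduction

When treatment is confounded by unmeasured factors, an instrumental variable (IV) can still reveal its effect among the units who respond to the instrument (Imbens and Angrist 1994; Angrist et al. 1996). For a continuous IV, the usual nonparametric analyses need every instrument value to be possible for every unit. Rakshit et al. (2024), hereafter RLK, removed this positivity requirement by tilting the observed distribution of the IV, following Kennedy (2019) and Díaz and Hejazi (2020). Their main result, Theorem 1, gives the efficient influence function (EIF) of the resulting tilted local average treatment effect (LATE).

Several routes to this result are available. RLK use the derivative rules reviewed by Kennedy (2022). They treat the data as discrete, differentiate the outcome regression, the tilted density and the covariate distribution, and recombine the terms. For the tilted mean, Schindl et al. (2024) obtain a candidate in this way and then justify it by showing that a von Mises remainder is of second order. Huang et al. (2026) follow that derivation for vector exposures.

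More general theory also applies. The tilted mean is an average of a ratio of regressions, so it belongs to the doubly robust class of Robins et al. (2008) and falls under Proposition 3 of Rotnitzky et al. (2021). The earlier argument closest to ours is the proof of Proposition 1 in the latter paper. It recovers the influence function of a regular parameter from the mixed bias property, by choosing variation independent coordinates and splitting the pathwise derivative into three partial derivatives. Chen et al. (2026) derive influence functions from Neyman orthogonality, assuming that the target and the nuisance functions are differentiable along a dense class of submodels.

Each of these approaches calls for derivatives of the nuisance functions or a remainder bound. Here we show that neither is needed. We apply double robustness to two distributions at once, which gives a difference formula with no remainder. It is then enough that one normalizing constant is continuous along the submodel. The EIF and its double robustness are due to the authors above, and our contribution is this way of deducing the first from the second. So that no result of RLK is assumed, we also prove their identification formula. We then prove their pointwise limit theorem, making explicit a regularity condition that it needs. We do not consider their uniform confidence bands.

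## 2 Preliminaries

### 2.1 Notation

The data are $n$ independent copies of $O=(X,Z,A,Y)\sim P$. Here $X$ contains the covariates, the instrument $Z\in\mathbb R$ has a conditional density given $X$, the treatment $A$ is binary, and the outcome $Y$ is real. We write $\mathbb E$ for expectation under $P$, $\|\cdot\|$ for the $L_2(P)$ norm, and $\mathbb P_n$ for the sample average. Potential treatments and outcomes are denoted by $A^z$, $Y^z$ and $Y^a$, with $Y^0$ and $Y^1$ always referring to treatment levels.

Fix $\delta\neq0$, of either sign. For $T\in\{A,Y\}$, define
$$
\alpha=\mathbb E(e^{\delta Z}\mid X),\qquad W=\frac{e^{\delta Z}}{\alpha},\qquad \gamma^T=\mathbb E(WT\mid X),
$$
$$
\theta^T=\mathbb E\{(W-1)T\}=\mathbb E(\gamma^T-T).
$$
These definitions give
$$
\mathbb E(W-1\mid X)=0,\qquad \mathbb E\{W(T-\gamma^T)\mid X\}=0. \tag{1}
$$
A subscript $t$ indicates that a quantity is computed under another distribution $P_t$. We use versions of the nuisance functions that are finite everywhere, with $\alpha,\alpha_t>0$.

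### 2.2 Assumptions

The first four assumptions are the causal conditions of RLK.

**Assumption 1 (Consistency and Exclusion).** $A=A^Z$, $Y=Y^A$ and $Y^z=Y^{A^z}$.

**Assumption 2 (Unconfoundedness).** For each $z$, $(A^z,Y^z)$ is independent of $Z$ given $X$.

**Assumption 3 (Monotonicity).** Almost surely, $z\mapsto A^z$ is nondecreasing.

**Assumption 4 (Relevance).** $\theta^A\ne0$.

**Assumption 5 (Existence).** $\mathbb E(e^{\delta Z}\mid X)<\infty$ almost surely, $\mathbb E\{(1+W)|Y|\}<\infty$, and the function $\varphi$ in (5) below is square integrable.

Assumption 5 is implicit in RLK. It says that the tilt exists, that the observed and tilted outcome means exist, and that the proposed influence function has finite variance, as any influence function must. We do not assume that $Z$, $Y$ or $W$ is bounded, or that any density is positive.

## 3 Formulation of Causal Effects

Let $\Pi(\cdot\mid X)$ be the conditional distribution function of $Z$. The tilted distribution function and the corresponding rank-preserving modification of the instrument are
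$$
Q_\delta(z\mid X)=\mathbb E\{W\,1(Z\le z)\mid X\},\qquad Z_\delta=Q_\delta^{-1}\{\Pi(Z\mid X)\mid X\}.
$$
For $\delta>0$, RLK define the tilted LATE as
$$
\psi(\delta)=\mathbb E(Y^1-Y^0\mid A^{Z_\delta}>A),
$$
and for $\delta<0$ they reverse the inequality. In both cases, the effect is averaged over the units whose treatment the tilt would change.

## 4 Main Results

### 4.1 Identification

We first express the tilted LATE through the observed distribution. The proofs for this section are in Appendix A.

**Proposition 1 (RLK, Proposition 3).** *Under Assumptions 1–5, $\psi(\delta)=\theta^Y/\theta^A$.*

From now on, $\psi=\psi(P)$ denotes this ratio. Proposition 1 supplies its causal meaning and plays no other part in the proofs.

### 4.2 Estimation

As in RLK, efficiency refers to the nonparametric model for $O$. We use the standard submodels
$$
dP_t=(1+ts)\,dP,\qquad s\text{ bounded},\quad \mathbb Es=0. \tag{2}
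$$
A mean-zero $\varphi\in L_2(P)$ is an influence function if, along each of them,
$$
\frac{d}{dt}\psi(P_t)\Big|_{t=0}=\mathbb E(\varphi s). \tag{3}
$$
The scores in (2) are dense among the mean-zero elements of $L_2(P)$. Such a $\varphi$ is therefore unique and is the EIF (van der Vaart 1998, Section 25.3). Section 5 treats general submodels.

Our argument rests on the following identity, which takes the weight from $P_t$ and the regression from $P$.

**Lemma 1.** *Let $P$ and $P_t$ be two distributions for which $\theta^T$ and $\theta_t^T$ exist, and let*
$$
h_t^T=(W_t-1)(T-\gamma^T).
$$
*If $h_t^T$ is integrable under both distributions, then*
$$
\theta_t^T-\theta^T=\int h_t^T\,d(P_t-P). \tag{4}
$$

In words, the change in $\theta^T$ between any two distributions is the change in the mean of a single function. Along (2), the difference quotient of $\theta^T$ is thus exactly $\mathbb E(h_t^Ts)$. Letting $W_t\to W$ gives the main theorem.

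**Theorem 1 (RLK, Theorem 1).** *Under Assumptions 1–5, the tilted LATE is pathwise differentiable, with efficient influence function*
$$
\varphi=\frac{\Theta(Y)-\psi\,\Theta(A)}{\mathbb E(\gamma^A-A)},\qquad \Theta(T)=(W-1)(T-\gamma^T). \tag{5}
$$

RLK write $\Theta(T;\delta,0)=\xi(T;\delta)-\xi(T;0)$, where $\xi(T;\delta)=WT+(1-W)\gamma^T$ and $\xi(T;0)=T$. This difference factors as $\Theta(T)$, so (5) is their formula.

Given estimates $\widehat\alpha$, $\widehat\gamma^A$ and $\widehat\gamma^Y$, their estimator is
$$
\widehat\psi=\frac{\mathbb P_n\widehat\Theta(Y)}{\mathbb P_n\widehat\Theta(A)},\qquad \widehat\Theta(T)=\Big(\frac{e^{\delta Z}}{\widehat\alpha}-1\Big)(T-\widehat\gamma^T).
$$

### 4.3 Asymptotic Theory

The relations (1) also determine the large-sample behavior of $\widehat\psi$. Write
$$
r=\alpha/\widehat\alpha-1,\qquad b^T=\widehat\gamma^T-\gamma^T,\qquad R_n=\|r\|\,(\|b^Y\|+\|b^A\|).
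$$

**Theorem 2 (RLK, Theorem 2).** *Let Assumptions 1–5 hold. Suppose that the nuisance estimates come from an independent sample and satisfy $\|r\|+\|b^Y\|+\|b^A\|=o_P(1)$. Suppose also that either*

*(i) $\|\widehat\Theta(T)-\Theta(T)\|=o_P(1)$ for $T\in\{A,Y\}$, or*

*(ii) $\mathbb E(W^2\mid X)$ and $\mathbb E\{W^2(Y-\gamma^Y)^2\mid X\}$ are bounded.*

*Then*
$$
\widehat\psi-\psi=\mathbb P_n\varphi+o_P(n^{-1/2})+O_P(R_n).
$$
*In particular, $\widehat\psi-\psi=O_P(n^{-1/2}+R_n)$. If $R_n=o_P(n^{-1/2})$, then $\sqrt n(\widehat\psi-\psi)$ converges in distribution to $N(0,\mathbb E\varphi^2)$.*

RLK do not list condition (i), but the sample-splitting step of their proof relies on it. Condition (ii) is an alternative that asks nothing further of the estimators, and it holds whenever $Z$ and $Y$ are bounded. Appendix B shows that the conclusions can fail if both conditions are omitted.

## 5 Extensions

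Some definitions of the EIF require (3) along all submodels that are differentiable in quadratic mean. With $p_t$ and $p$ denoting densities relative to $\nu=P_t+P$, these are the paths for which
$$
\int\Big(\frac{\sqrt{p_t}-\sqrt p}{t}-\frac12s\sqrt p\Big)^2d\nu\to0 \tag{6}
$$
for some $s\in L_2(P)$. Lemma 1 applies to them as well, since it does not require $P_t\ll P$.

**Proposition 2.** *Let Assumptions 1–5 hold. Then (3) holds along any path satisfying (6) on which $\theta_t^A$ and $\theta_t^Y$ exist and*
$$
\limsup_{t\to0}\int\{W^2+(h_t^A)^2+(h_t^Y)^2\}\,d(P_t+P)<\infty. \tag{7}
$$
*In particular, if the model confines $Z$ and $Y$ to bounded intervals, then (3) holds along every path satisfying (6).*

The bounded case includes the application in RLK, where the instrument is a proportion and the outcome is binary. With an unrestricted outcome, some condition on the path is unavoidable, just as it is for an ordinary mean. Appendix B contains the proof and an example.

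## 6 Discussion

We derived the EIF of the tilted LATE from two conditional mean calculations and one passage to the limit. The regression of $Y$ on $(Z,X)$ and the instrument density never enter this derivation. Nor do we need to know how $\gamma_t^T$ varies with $t$, or how fast $\alpha_t$ approaches $\alpha$.

The proof of Theorem 1 uses only that $e^{\delta Z}$ is a known positive function of the data and that $\mathbb E\{(1+W)|T|\}<\infty$. It therefore applies to other known weights and to vector instruments. By linearity it covers the contrasts between two tilts considered by RLK, and the choice $T=A\,1(V=v_0)$ covers their complier profile for a discrete covariate $V$.

## Appendix A: Proofs of Main Results

The first two proofs form the complete derivation of the EIF.

**Proof of Lemma 1.** Under $P_t$, the factor $W_t-1$ has mean zero given $X$. Conditioning on $X$ therefore removes $\gamma^T$, and
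$$
\mathbb E_th_t^T=\mathbb E_t\{(W_t-1)T\}=\theta_t^T.
$$
Under $P$, the term $W_t(T-\gamma^T)=(\alpha/\alpha_t)\,W(T-\gamma^T)$ has mean zero given $X$ by (1), so
$$
\mathbb Eh_t^T=\mathbb E(\gamma^T-T)=\theta^T.
$$
Subtracting gives (4). ∎

**Proof of Theorem 1.** Take a submodel (2), with $\epsilon=|t|\sup|s|\le1/2$. By Bayes' rule,
$$
\frac{W_t}{W}=\frac{\alpha}{\alpha_t}=\frac{\mathbb E(1+ts\mid X)}{\mathbb E\{W(1+ts)\mid X\}}\in\Big[\frac{1-\epsilon}{1+\epsilon},\frac{1+\epsilon}{1-\epsilon}\Big].
$$
Hence $W_t\le3W$, and $W_t\to W$ as $t\to0$. Both $|h_t^T|$ and $(1+W_t)|T|$ are at most $(1+3W)(|T|+|\gamma^T|)$. This bound is integrable under $P$, because $\mathbb E(W|\gamma^T|)=\mathbb E|\gamma^T|\le\mathbb E(W|T|)$, and so also under $P_t\le2P$. Lemma 1 and dominated convergence give
$$
\frac{\theta_t^T-\theta^T}{t}=\mathbb E\{(W_t-1)(T-\gamma^T)\,s\}\longrightarrow\mathbb E\{\Theta(T)\,s\}.
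$$
Since $\theta^A\ne0$, the quotient rule for $\theta_t^Y/\theta_t^A$ yields (3). Finally, $\mathbb E\Theta(T)=\theta^T$ by (1), so $\mathbb E\varphi=0$. ∎

**Proof of Proposition 1.** Given $X$, the variable $\Pi(Z\mid X)$ is uniform, so $Z_\delta$ has distribution $Q_\delta$. If $\delta>0$, then $W-1$ is increasing in $Z$ and has conditional mean zero. Hence $Q_\delta\le\Pi$, and $Z_\delta\ge Z$ almost surely. Both inequalities reverse if $\delta<0$. With $C=\{A^{Z_\delta}\ne A\}$, Assumptions 1 and 3 give
$$
A^{Z_\delta}-A=\operatorname{sign}(\delta)1_C,\qquad Y^{Z_\delta}-Y=\operatorname{sign}(\delta)(Y^1-Y^0)1_C.
$$
It therefore suffices to prove $\mathbb ET^{Z_\delta}=\mathbb E(WT)$ for $T\in\{A,Y\}$.

Let $f$ be bounded and measurable, and write $[z]_k=2^{-k}\lfloor2^kz\rfloor$. Since $Z_\delta$ and $W$ are functions of $(X,Z)$, Assumption 2 at the countably many grid points gives
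$$
\mathbb Ef(T^{[Z_\delta]_k})=\mathbb E\sum_{z\in2^{-k}\mathbb Z}\mathbb E\{f(T^z)\mid X\}\,\mathbb E\{W1([Z]_k=z)\mid X\}=\mathbb E\{Wf(T^{[Z]_k})\}.
$$
The path $z\mapsto T^z$ is constant on either side of the latent threshold $\tau=\inf\{z:A^z=1\}$ (cf. Vytlacil 2002). Each event $\{\tau<z\}$ is the increasing union over $m$ of the events $\{A^{z-1/m}=1\}$, so $\tau$ is independent of $Z$ given $X$. As $Z$ and $Z_\delta$ have continuous conditional distributions, both differ from $\tau$ almost surely. Letting $k\to\infty$, dominated convergence gives $\mathbb Ef(T^{Z_\delta})=\mathbb E\{Wf(T)\}$. This extends to $f(x)=x$ because $\mathbb E(W|T|)<\infty$. ∎

**Proof of Theorem 2.** We condition on the training sample, as in the usual sample-splitting argument (Kennedy et al. 2020). Since $e^{\delta Z}/\widehat\alpha=(1+r)W$,
$$
\widehat\Theta(T)-\Theta(T)=rW(T-\gamma^T)-(W-1)b^T-Wrb^T. \tag{8}
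$$
By (1), the first two terms on the right have mean zero given $X$. The third satisfies $\mathbb E|Wrb^T|=\mathbb E|rb^T|\le R_n$.

Under (i), the left side of (8) thus has mean at most $R_n$ in absolute value and variance $o_P(1)$, and we apply Chebyshev's inequality to its sample average. Under (ii), since $|A-\gamma^A|\le1$, the first two terms have norms at most a constant times $\|r\|$ and $\|b^T\|$. We apply Chebyshev's inequality to their averages and Markov's inequality to the average of the third. In either case,
$$
\mathbb P_n\widehat\Theta(T)=\mathbb P_n\Theta(T)+o_P(n^{-1/2})+O_P(R_n).
$$
By the law of large numbers, $\mathbb P_n\widehat\Theta(A)=\theta^A+o_P(1)$. Hence
$$
\widehat\psi-\psi=\frac{\mathbb P_n\{\widehat\Theta(Y)-\psi\widehat\Theta(A)\}}{\mathbb P_n\widehat\Theta(A)}=\frac{\theta^A\,\mathbb P_n\varphi+o_P(n^{-1/2})+O_P(R_n)}{\theta^A+o_P(1)}.
$$
The central limit theorem for $\mathbb P_n\varphi$ now gives all three claims. ∎

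## Appendix B: General Submodels and Regularity Conditions

**Proof of Proposition 2.** We first check that $\rho_t=\alpha_t/\alpha$ tends to one in $P$-probability. Let $u_t=\operatorname{sign}(\rho_t-1)/(1+\rho_t)$, a function of $X$. Since $\mathbb E(W\mid X)=1$ and $\mathbb E_t(W\mid X)=\rho_t$,
$$
\mathbb E\frac{|\rho_t-1|}{1+\rho_t}=\int u_t(\rho_t-W)\,d(P-P_t)\le\int(1+W)(\sqrt{p_t}+\sqrt p)\,|\sqrt{p_t}-\sqrt p|\,d\nu.
$$
The right side tends to zero by the Cauchy–Schwarz inequality, (6) and (7). Thus $h_t^T\to\Theta(T)$ in $P$-probability.

We now follow the classical argument for differentiating a mean (see Bickel et al. 1993). By Lemma 1, (6) and (7),
$$
\frac{\theta_t^T-\theta^T}{t}=\int h_t^T(\sqrt{p_t}+\sqrt p)\,\frac{\sqrt{p_t}-\sqrt p}{t}\,d\nu=\mathbb E(k_ts)+o(1),
$$
where $k_t=h_t^T(1+\sqrt{p_t/p})/2$. By (7), $k_t$ is bounded in $L_2(P)$. By (6), $\sqrt{p_t/p}\to1$ in $L_2(P)$, so $k_t\to\Theta(T)$ in probability. The products $k_ts$ are uniformly integrable, because $\mathbb E(|k_ts|1_B)\le\|k_t\|\,\|s1_B\|$ for every event $B$. Hence $\mathbb E(k_ts)\to\mathbb E\{\Theta(T)s\}$, and the quotient rule gives (3).

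If $Z$ and $Y$ lie in fixed bounded intervals, choose versions of $\alpha$ and $\alpha_t$ within the bounds of $e^{\delta Z}$, and of $\gamma^T$ within the bounds of $T$. The integrand in (7) is then uniformly bounded. ∎

**Condition (7) cannot simply be omitted.** Let $B_t$ be Bernoulli with mean $|t|^3$, independent of $O$, and let $P_t$ be the distribution of $(X,Z,A,Y+AB_t/|t|^3)$. Then
$$
\int(\sqrt{p_t}-\sqrt p)^2d\nu\le\int|p_t-p|\,d\nu\le2|t|^3,
$$
so (6) holds with $s=0$. However, $\theta_t^A=\theta^A$ and $\theta_t^Y=\theta^Y+\theta^A$. Thus $\psi(P_t)=\psi+1$ for all $0<|t|<1$.

**Conditions (i) and (ii) of Theorem 2 cannot both be omitted.** Let $X$ and $U$ be standard normal and $Z$ uniform on $(0,1)$, all independent. Set $\delta=1$, $A^z=1(z\ge1/2)$ and $Y^0=Y^1=XU$. Assumptions 1–5 hold, with $\psi=0$, $\gamma^Y=0$ and $0<\theta^A<1$.

Take $\widehat\gamma^T=\gamma^T$ and $\widehat\alpha=\alpha/(1+r_k)$, where $r_k=c_k1(X>k)$ and $c_k>0$ is chosen so that $\|r_k\|^2=1/k$. Then $R_n=0$, $\mathbb E\widehat\Theta(A)=\theta^A$ and $\mathbb E\widehat\Theta(Y)=0$. By Jensen's inequality given $X$,
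$$
\mathbb E\widehat\Theta(Y)^2=\mathbb E\big[\{(1+r_k)W-1\}^2X^2\big]\ge\mathbb E(r_k^2X^2)\ge k.
$$
For fixed $k$, the limit of $\sqrt n\,\widehat\psi$ is therefore a centered normal distribution with variance at least $k$. It follows that $P(\sqrt n|\widehat\psi|>\sqrt k)>1/4$ for all $n\ge n_k$, where we may take $n_k$ strictly increasing. Now use $r_k$ when $n_k\le n<n_{k+1}$. All nuisance errors tend to zero and $R_n=0$, but $\sqrt n(\widehat\psi-\psi)$ is not bounded in probability.
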